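\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\LLL}{\mathcal{L}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Jeffreys's law without an agreed loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  How far can successful predictors disagree if no loss function has been agreed?
  We assume only a closed convex class of $[0,1]$-valued loss functions,
  and call a predictor successful unless a sceptic beats him under all of them at once,
  by a margin tending to infinity.
  At each step there are finitely many outcomes
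  and each predictor has a finite menu of acts, which the sceptic may mix.
  If the class has no infinite fat-shattered tree,
  the sceptic can guarantee, on every sequence of outcomes,
  that all successful predictors asymptotically minimize expected loss
  under the same probability forecasts,
  each for a loss function that does not change with time.
  For classes normalized by a best and a worst consequence,
  the condition is also necessary.
\end{abstract}

\section{Introduction}

Dawid and Vovk \cite{DV} asked when two predictors who both do well
must end up making similar predictions,
and called true statements of this kind \emph{Jeffreys theorems}.
Each of their theorems starts from one numerical loss function accepted by everybody.
This paper finds what remains of Jeffreys's law without that assumption.
Two doctors may disagree for ever
because they weigh false alarms and missed cases differently,
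and neither need be at fault.
We will see that, for a large class of problems with bounded losses,
this is the only kind of lasting disagreement that success permits:
successful predictors come to act on common probabilities,
and each settles on one loss function.
The predictors are not assumed to have beliefs or preferences,
and nothing is assumed about the source of the outcomes.
Expected-loss minimization with shared probabilities
thus appears as a consequence of not being dominated.

Section~\ref{sec:statements} states the main result, Theorem~\ref{thm:main},
for countably many predictors with finite menus and a sceptic who may mix acts.
Its hypothesis is that the class of loss functions is \emph{learnable},
that is, has no infinite fat-shattered tree.
Theorem~\ref{thm:converse} shows that for a normalized class that is not learnable
even a much weaker conclusion fails.
For monetary losses in $[0,1]$ the dividing line runs
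between second-order stochastic dominance, for which the law holds,
and first-order stochastic dominance, for which it does not.

Section~\ref{sec:reductions} contains two reductions to the main theorem.
One excludes degenerate loss functions, at the price of a weaker notion of domination.
The other covers compact games of prediction with strictly convex losses,
where the predictions themselves merge once the loss function is fixed.

In Section~\ref{sec:finite} we treat classes generated by finitely many loss functions.
There we obtain an explicit inequality,
and an approximate form of the law that needs only an ordering of the consequences.
The inequality involves a loss function that changes at every step.
Forcing it to settle down is the main difficulty,
and this is done in Section~\ref{sec:proof}.

Jeffreys's law for probability forecasts goes back to \cite{BD,Dawid};
see \cite{VovkMerging} for game-theoretic versions
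and \cite{VovkLeading,DV} for versions with a fixed loss function.
In \cite{CV} different experts are judged by different loss functions,
but these are announced.
The classical routes to expected loss
are complete class theorems \cite{Wald}, axioms on preferences \cite{AA},
and revealed preference \cite{Afriat}.
They presuppose a statistical model, a preference relation,
or a data set that is available in full, whereas our sceptic must act on-line.
Elliott et al.\ \cite{EKT} estimate a forecaster's loss function,
assuming that he has a fixed one and that the data are stochastic.
Critch \cite{Critch} shows that Pareto optimal policies
for two stochastic models with a finite horizon use weights that shift with time.
We know of no earlier theorem that produces a fixed loss function on individual sequences,
or says when this is possible.
Our proofs borrow defensive forecasting \cite{VTS,CV},
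Littlestone's learning algorithm in its agnostic and transfinite forms \cite{Littlestone,BPS,BHMHY},
and the classical passage from a Kadec norm to Fr\'echet differentiability \cite{DGZ}.
The moving penalties in Section~\ref{sec:proof}
are related to Doob's upcrossing strategy
and to the variational principle of Borwein and Preiss \cite{BP}.

\section{Jeffreys theorems for classes of loss functions}
\label{sec:statements}

Let $C$ be a non-empty set, whose elements are called \emph{consequences}.
A \emph{loss class} is a non-empty convex set $U\subseteq[0,1]^C$
that is closed, and hence compact, in the topology of pointwise convergence.
It consists of the loss functions regarded as reasonable.
A \emph{lottery} is a probability measure $\pi$ on $C$ with finite support,
and $u(\pi)$ is the mean of $u$ under $\pi$;
consequences are identified with degenerate lotteries.
As in \cite{AA}, an \emph{act} on a finite set $\Omega$
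is a function from $\Omega$ to lotteries.
We write $\co\Gamma$ for the set of mixtures of the acts in $\Gamma$,
and $\PPP(\Omega)$ for the set of probability measures on $\Omega$.

There are finitely or countably many Predictors, numbered $k=1,2,\ldots$.
Predictor $k$ has a set of consequences $C^{[k]}$ and a loss class $U^{[k]}$ on it,
both known to Sceptic.
All players see all previous moves.

\medskip
\noindent\textsc{Competitive decision protocol}

\noindent\textbf{Players:} Nature, Predictors, Tester, Sceptic

\noindent\textbf{Protocol:}
\begin{tabbing}
  \quad\=\quad\=\quad\=\kill
  \>FOR $n=1,2,\ldots$:\\
  \>\>Nature announces a finite non-empty set $\Omega_n$.\\
  \>\>Each Predictor $k$ announces a finite menu $\Gamma_n^{[k]}$ of acts on $\Omega_n$\\
  \>\>\>and his choice $\gamma_n^{[k]}\in\Gamma_n^{[k]}$.\\
  \>\>Tester announces a continuous $f_n:\Omega_n\times\PPP(\Omega_n)\to[0,\infty)$\\
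  \>\>\>with $\sum_\omega P(\omega)f_n(\omega,P)\le1$ for all $P$.\\
  \>\>Sceptic announces $P_n\in\PPP(\Omega_n)$
    and, for each $k$, $\tilde\gamma_n^{[k]}\in\co\Gamma_n^{[k]}$.\\
  \>\>Nature announces $\omega_n\in\Omega_n$.\\
  \>END FOR
\end{tabbing}

\noindent
It does not matter who sets the menus, as long as it is not Sceptic.
Unlike in \cite{DV}, Sceptic makes a separate reply to each Predictor,
since Predictors may have different menus and different priorities.
His access to mixtures plays the role that convexity of the game plays there.
Tester bets against the forecasts $P_n$, and his capital is
$\KKK_N:=\prod_{n\le N}f_n(\omega_n,P_n)$.
Keeping it bounded means that the forecasts pass his test,
so they are more than a device for rationalizing the Predictors' choices.

For $u\in U^{[k]}$ define Sceptic's \emph{advantage} and the Predictor's \emph{regret} by
\begin{align*}
  A_N^{[k]}(u)
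  &:=
  \sum_{n=1}^N
  \Bigl(u\bigl(\gamma_n^{[k]}(\omega_n)\bigr)-u\bigl(\tilde\gamma_n^{[k]}(\omega_n)\bigr)\Bigr),\\
  r_n^{[k]}(u)
  &:=
  \max_{\gamma\in\Gamma_n^{[k]}}
  \sum_{\omega\in\Omega_n}P_n(\omega)
  \Bigl(u\bigl(\gamma_n^{[k]}(\omega)\bigr)-u\bigl(\gamma(\omega)\bigr)\Bigr)
  \in[0,1].
\end{align*}
Predictor $k$ is \emph{dominated} if $\min_{u\in U^{[k]}}A_N^{[k]}(u)\to\infty$,
and \emph{successful} otherwise.
This is a mild standard of success.
He is \emph{asymptotically Bayes for $u$} if $r_n^{[k]}(u)\to0$.
We drop the superscript $[k]$ when discussing one Predictor.

Let $\delta>0$.
A \emph{$\delta$-tree} for $U$ attaches a consequence $c_\sigma$ and a number $s_\sigma$
to every finite binary string $\sigma$ in such a way that,
for every finite binary string $\tau$, some $u\in U$ satisfies
\begin{align*}
  u(c_\sigma)&\ge s_\sigma+\delta\quad\text{whenever $\sigma1$ is a prefix of $\tau$},\\
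  u(c_\sigma)&\le s_\sigma-\delta\quad\text{whenever $\sigma0$ is a prefix of $\tau$}.
\end{align*}
These are the fat-shattered trees of \cite{RST}, of infinite depth as in \cite{BHMHY}.
We call $U$ \emph{learnable} if it has no $\delta$-tree for any $\delta>0$.
By compactness, each infinite branch of a $\delta$-tree is realized by some $u\in U$,
and functions realizing different branches differ by at least $2\delta$ at some $c_\sigma$.
Therefore every loss class that is separable in the uniform norm is learnable.

\begin{theorem}\label{thm:main}
  If all the classes $U^{[k]}$ are learnable,
  Sceptic has a strategy under which
  \begin{equation}\label{eq:safety}
    \KKK_N\le2
    \quad\text{and}\quad
    A_N^{[k]}(u)\ge-1
    \qquad\text{for all $N$, $k$, and $u\in U^{[k]}$},
  \end{equation}
  and, for every $k$,
  \begin{equation}\label{eq:law}
    \lim_{N\to\infty}\min_{u\in U^{[k]}}A_N^{[k]}(u)=\infty
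    \quad\text{or}\quad
    \exists u\in U^{[k]}:\ \lim_{n\to\infty}r_n^{[k]}(u)=0.
  \end{equation}
\end{theorem}

\noindent
The proof is in Section~\ref{sec:proof}.
Both alternatives in (\ref{eq:law}) are true limits,
so in the taxonomy of \cite{DV} this is a Jeffreys theorem of level 3, the strongest.
The function $u$ may depend on the Predictor and on the whole play, but not on $n$.
The forecasts $P_n$ are the same for all Predictors.

No element of $U$ can be ruled out.
Suppose Nature draws $\omega_n$ from a distribution known to a Predictor,
who always minimizes expected $u$-loss.
Against any strategy of Sceptic, $A_N(u)$ is a supermartingale with bounded increments,
and so almost surely does not tend to $\infty$ (\cite{Shiryaev}, Section VII.5).
Such a Predictor is almost surely successful.

For a first example, let all Predictors guess a binary outcome.
The consequences are a correct guess, a false alarm, and a miss,
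with losses $0$, $\theta$, and $1-\theta$, where $\theta$ ranges over $[0,1]$.
A Predictor is dominated when Sceptic's lead tends to infinity for both kinds of error.
With $p_n:=P_n(1)$, the regret of guessing $1$ is $(\theta-p_n)^+$
and that of guessing $0$ is $(p_n-\theta)^+$.
So each successful Predictor asymptotically compares the same number $p_n$
with a constant threshold $\theta_k$ of his own.
If $\theta_1<\theta_2$, it happens only finitely often
that Predictor 2 raises an alarm and Predictor 1 does not.
If $\theta_1=\theta_2$, then $p_n\to\theta_1$ along any infinite sequence of steps
on which they disagree.
This is a Neyman--Pearson lemma for individual sequences.

For a second example, let $C=[0,1]$ be the amount of money lost.
Let $U_1$ consist of all non-decreasing $u$ with $u(0)=0$ and $u(1)=1$,
and let $U_2$ consist of the convex (risk-averse) functions in $U_1$.
These classes define first-order and second-order stochastic dominance.
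Every $u\in U_2$ agrees on $[0,1)$ with a continuous function on $[0,1]$,
so $U_2$ is separable and Theorem~\ref{thm:main} applies to it.
The class $U_1$ contains the threshold functions,
and bisection gives a $\frac12$-tree for it.
The next result shows that the law fails for $U_1$.

\subsection*{Counterexample}

Call $U$ \emph{normalized} if there are two consequences, a best and a worst,
at which every $u\in U$ takes the values $0$ and $1$, respectively.
Some such assumption is needed for a converse,
since (\ref{eq:law}) is trivial when $U$ contains a constant.

\begin{theorem}\label{thm:converse}
  Let $U$ be normalized and have a $\delta$-tree.
  A single Predictor, using menus of two acts, has a strategy such that,
  whatever the other players do,
  \begin{equation*}
    \exists u\in U\ \forall N:\ A_N(u)\le3
    \qquad\text{and}\qquad
    \forall v\in U\ \forall i:\ \sum_{n=1}^{4i}r_n(v)\ge\delta i.
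  \end{equation*}
\end{theorem}

\begin{proof}
  Choose an element of $U$ realizing each infinite branch of the tree.
  Give this uncountable set the topology of pointwise convergence
  on the countable set $\{c_\sigma\}$, which has a countable base.
  Delete the points that have a countable neighbourhood.
  Only countably many points are deleted,
  so the remaining set $O_0$ is non-empty and has no isolated points.

  For $s\in[0,1]$, let $\langle s\rangle$ be the lottery giving the worst consequence
  with probability $s$ and the best otherwise, so that $u(\langle s\rangle)=s$ on $U$.
  To \emph{quote $e\in C$ at $s$} is to announce, on two successive steps,
  the menu consisting of the constant acts $e$ and $\langle s\rangle$,
  choosing $e$ the first time and $\langle s\rangle$ the second time.
  If Sceptic gives weights $t$ and $t'$ to the rejected act,
  his advantage increases by $(t-t')(u(e)-s)$.
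  The two regrets for $v\in U$ sum to $|v(e)-s|$.

  At the start of stage $i=1,2,\ldots$ the Predictor has a non-empty open subset $O_{i-1}$ of $O_0$.
  It contains two distinct points,
  so there are $u^+,u^-\in O_{i-1}$ and $e_i\in\{c_\sigma\}$
  with $u^+(e_i)\ge u^-(e_i)+2\delta$.
  He quotes $e_i$ at the midpoint $s_i$ of these two values and observes $t$ and $t'$.
  He sets $s_i':=u^-(e_i)$ if $t\ge t'$ and $s_i':=u^+(e_i)$ otherwise,
  so that $(t-t')(s_i'-s_i)\le0$.
  He then quotes $e_i$ at $s_i'$ and sets
  $O_i:=\{u\in O_{i-1}:|u(e_i)-s_i'|<2^{-i}\}$.

  For each $v$ the four regrets of the stage sum to at least $|s_i-s_i'|\ge\delta$.
  By compactness, some $u\in U$ satisfies $|u(e_i)-s_i'|\le2^{-i}$ for all $i$.
  For this $u$, stage $i$ adds at most $2^{1-i}$ to the advantage,
  and an unfinished stage adds at most $1$.
\end{proof}

Thus \emph{for a normalized class, Sceptic can guarantee (\ref{eq:law})
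if and only if the class is learnable}.
The equivalence survives if we ask only for an unbounded advantage under each $u$ separately,
or only for convergence of the average regret to zero.

\begin{remark}
  The argument above and Lemma~\ref{lem:guess} below show that $U$ is learnable
  exactly when its restriction to each countable subset of $C$ is separable in the uniform norm.
  This is a form of the Radon--Nikod\'ym property for weak$^*$ compact convex sets \cite{Bourgin};
  a different game characterizing that property is studied in \cite{DM}.
  We will not use these connections.
\end{remark}

\section{Reductions to the main theorem}
\label{sec:reductions}

The loss function in (\ref{eq:law}) may be degenerate:
in the first example it may ignore false alarms altogether.
This can be avoided by a device similar to that of \cite{DV}, Proposition~5.

\begin{proposition}\label{prop:nondegenerate}
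  Let the classes $U^{[k]}$ be learnable, and fix $u_\circ^{[k]}\in U^{[k]}$.
  Sceptic can guarantee (\ref{eq:safety}) and, for every $k$,
  that either $A_N^{[k]}(u_\circ^{[k]})\to\infty$
  or Predictor $k$ is asymptotically Bayes for $\theta u_\circ^{[k]}+(1-\theta)u$
  with some $u\in U^{[k]}$ and $\theta\in(0,1]$.
\end{proposition}

\begin{proof}
  Replace each Predictor by copies $j=1,2,\ldots$,
  giving copy $j$ the learnable class $4^{-j}u_\circ+(1-4^{-j})U$,
  and apply Theorem~\ref{thm:main} to all the copies.
  Let $A^j_N$ be the advantage over copy $j$.
  Let strategy $j$ use the replies to copy $j$ until $A_N^j(u_\circ)\ge4^j$ for the first time,
  and imitate the Predictor afterwards.
  Up to and including that time $A_N^j(u_\circ)\le4^j+1$.
  By (\ref{eq:safety}),
  \[
    4^{-j}A_N^j(u_\circ)+(1-4^{-j})A_N^j(u)\ge-1
    \qquad(u\in U),
  \]
  so the advantage of strategy $j$ is always at least $-3$ on $U$.
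  Sceptic gives weight $2^{-j}/3$ to strategy $j$
  and the remaining weight to the Predictor's own choice.
  His advantage is then at least $-1$.
  If the second alternative of the proposition fails, every copy is dominated,
  so every strategy $j$ reaches its target.
  Hence $\liminf_N A_N(u_\circ)\ge2^j/3-1$ for all $j$.
\end{proof}

If $C$ is ordered, all $u\in U$ are non-decreasing, and $u_\circ$ is strictly increasing,
the loss function obtained in this way is strictly increasing.

We now return to games of prediction in the sense of \cite{DV}.
Let $\Omega$ be a compact metric space and $\Gamma$ a compact convex subset of a normed space.
Let $\LLL$ be a non-empty convex set of continuous functions $\ell:\Omega\times\Gamma\to[0,1]$
that is compact in the uniform norm,
each $\ell(\omega,\cdot)$ being strictly convex.
For a probability measure $P$ on $\Omega$,
let $\beta(P,\ell)\in\Gamma$ be the unique minimizer of expected loss.
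At step $n$ the Predictors announce $\gamma_n^{[k]}\in\Gamma$,
Sceptic announces a probability measure $P_n$ on $\Omega$ and $\tilde\gamma_n^{[k]}\in\Gamma$,
and Nature announces $\omega_n\in\Omega$.
Advantage and domination are defined as before, with $\LLL$ as the loss class.

\begin{proposition}\label{prop:compact}
  In this game Sceptic can guarantee that every Predictor $k$ either is dominated or satisfies
  \[
    \bigl\|\gamma_n^{[k]}-\beta(P_n,\ell_k)\bigr\|\to0
    \quad\text{for some }\ell_k\in\LLL.
  \]
\end{proposition}

\begin{proof}
  Take $C:=\Omega\times\Gamma$ and $U:=\LLL$, which is separable and hence learnable.
  Identify $\gamma\in\Gamma$ with the act $\omega\mapsto(\omega,\gamma)$.
  Since $\LLL$ is uniformly equicontinuous,
  there are finite sets $\Omega_n\subseteq\Omega$ and $\Gamma'_n\subseteq\Gamma$
  such that rounding an outcome to $\Omega_n$, or a prediction to $\Gamma'_n$,
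  changes no loss by more than $2^{-n}$.
  Apply Theorem~\ref{thm:main} with the rounded outcomes,
  the menus $\Gamma'_n\cup\{\gamma_n^{[k]}\}$, and $f_n=1$.
  Replace each of Sceptic's mixtures by its barycentre in $\Gamma$;
  by convexity this increases none of his losses.
  Rounding the outcomes changes the advantage by at most $2$.

  So a successful Predictor has some $\ell\in\LLL$ for which
  the $P_n$-expected loss of $\gamma_n$ exceeds that of $\beta(P_n,\ell)$ by $o(1)$.
  For $\epsilon>0$, strict convexity and compactness give $\kappa>0$ such that
  \[
    \|\gamma-\gamma'\|\ge\epsilon
    \ \Longrightarrow\
    \frac{\ell(\omega,\gamma)+\ell(\omega,\gamma')}{2}
    -\ell\Bigl(\omega,\frac{\gamma+\gamma'}{2}\Bigr)\ge\kappa
    \quad\text{for all }\omega.
  \]
  The excess is therefore at least $2\kappa$
  whenever $\|\gamma_n-\beta(P_n,\ell)\|\ge\epsilon$,
  and this can happen only finitely often.
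\end{proof}

\subsection*{Examples of strictly convex games}

When $\LLL$ has one element, all successful Predictors merge with each other.
With a separate reply to each Predictor,
a level 3 Jeffreys theorem thus holds in all these games, perfectly mixable or not.
In a perfectly mixable game the Aggregating Algorithm combines two replies into one
at a bounded cost, which gives back Proposition~3 of \cite{DV}.

Next let $\Omega=\Gamma=[0,1]$, fix $a\in(0,1/2)$, and let $\LLL$ consist of the functions
\[
  \ell_\tau(\omega,\gamma)
  :=\tau\bigl((\omega-\gamma)^+\bigr)^2+(1-\tau)\bigl((\gamma-\omega)^+\bigr)^2,
  \qquad\tau\in[a,1-a].
\]
This is the bounded square-loss game
with no agreement on the relative cost of predicting too low and too high.
Here $\beta(P,\ell_\tau)$ is the $\tau$-expectile of $P$, which is non-decreasing in $\tau$.
Every successful Predictor tracks a fixed expectile of $P_n$.
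In particular, two successful Predictors stop crossing:
\[
  \limsup_{n\to\infty}\bigl(\gamma_n^{[1]}-\gamma_n^{[2]}\bigr)\le0
  \quad\text{or}\quad
  \liminf_{n\to\infty}\bigl(\gamma_n^{[1]}-\gamma_n^{[2]}\bigr)\ge0.
\]

\section{Finitely many loss functions}
\label{sec:finite}

The forecasts $P_n$, here and in the next section,
come from the following form of defensive forecasting.

\begin{lemma}\label{lem:defensive}
  Suppose that at each step $n$, just before his move, Sceptic specifies for each $k$
  a continuous function
  $h_n^{[k]}:\Omega_n\times\PPP(\Omega_n)\times\co\Gamma_n^{[k]}\to[0,H]$,
  with $H$ a constant,
  and a map $P\mapsto B_n^{[k]}(P)\subseteq\co\Gamma_n^{[k]}$
  with a closed graph and non-empty convex values, such that
  \[
    \sum_\omega P(\omega)h_n^{[k]}(\omega,P,\gamma)\le1
    \quad\text{for }\gamma\in B_n^{[k]}(P).
  \]
  Then he can choose $P_n$ and $\beta_n^{[k]}\in B_n^{[k]}(P_n)$ so that, for all $N$ and $k$,
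  \[
    \KKK_N\le2
    \quad\text{and}\quad
    Z_N^{[k]}:=\prod_{n=1}^N h_n^{[k]}\bigl(\omega_n,P_n,\beta_n^{[k]}\bigr)\le2^{k+1}.
  \]
\end{lemma}

\begin{proof}
  We keep $\frac12\KKK_n+\sum_k2^{-k-1}Z_n^{[k]}\le1$; this holds for $n=0$.
  If it holds for $n-1$, the function
  \[
    F(\omega,P,\beta)
    :=\tfrac12\KKK_{n-1}f_n(\omega,P)
    +\sum_k2^{-k-1}Z_{n-1}^{[k]}h_n^{[k]}\bigl(\omega,P,\beta^{[k]}\bigr)
  \]
  is continuous in $(P,\beta)\in\PPP(\Omega_n)\times\prod_k\co\Gamma_n^{[k]}$,
  since the series converges uniformly.
  Map $(P,\beta)$ to the set of all $(Q,\beta')$ such that
  $Q$ maximizes $\sum_\omega Q(\omega)F(\omega,P,\beta)$
  and $\beta'\in\prod_kB_n^{[k]}(P)$.
  A map with a closed graph and non-empty convex values
  from a compact convex subset of a Hausdorff locally convex space to itself
  has a fixed point \cite{Glicksberg}.
  At a fixed point,
  $\max_\omega F(\omega,P,\beta)=\sum_\omega P(\omega)F(\omega,P,\beta)\le1$.
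\end{proof}

We also use Hoeffding's lemma: a random variable $\xi\in[-1,1]$ satisfies
\begin{equation}\label{eq:hoeffding}
  \mathbb{E}e^{-t\xi}\le e^{-t\mathbb{E}\xi+t^2/2}.
\end{equation}

In the rest of this section all Predictors have the class $U=\co\{u_1,\ldots,u_m\}$.
For each Predictor put
\[
  w_n:=\sum_{i=1}^m q_{n,i}u_i\in U,
  \qquad
  q_{n,i}:=\frac{e^{-A_{n-1}(u_i)}}{\sum_{l=1}^m e^{-A_{n-1}(u_l)}}.
\]
Exponential weights, used as in approachability theory \cite{Blackwell},
give a counterpart of Proposition~6 of \cite{DV}.

\begin{proposition}\label{prop:finite}
  Let $\epsilon\in[0,1]$ and $t_n^{[k]}:=(r_n^{[k]}(w_n^{[k]})-\epsilon)^+$.
  Sceptic can guarantee, for all $N$ and $k$, that $\KKK_N\le2$ and
  \begin{equation}\label{eq:finite}
    \sum_{n=1}^N\Bigl(\epsilon t_n^{[k]}+\tfrac12\bigl(t_n^{[k]}\bigr)^2\Bigr)
    \le\min_{u\in U}A_N^{[k]}(u)+\ln\bigl(2^{k+1}m\bigr),
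  \end{equation}
  by moves of the form $\tilde\gamma_n=(1-t_n)\gamma_n+t_n\beta_n$ with $\beta_n\in\co\Gamma_n$.
\end{proposition}

\begin{proof}
  Let $B_n(P)$ be the set of acts in $\co\Gamma_n$ minimizing $P$-expected $w_n$-loss.
  Let $r=r(P)$ be the regret of $\gamma_n$ for $w_n$ under $P$,
  and $t:=(r-\epsilon)^+$; both are continuous in $P$.
  Set $d_i(\omega,\beta):=u_i(\gamma_n(\omega))-u_i(\beta(\omega))$ and
  \[
    h_n(\omega,P,\beta):=\sum_iq_{n,i}\exp\bigl(-td_i(\omega,\beta)+\epsilon t+t^2/2\bigr).
  \]
  If $\beta\in B_n(P)$, the mean of $d_i(\omega,\beta)$ under $q_n\times P$ is $r$.
  Since $tr=t^2+\epsilon t$, (\ref{eq:hoeffding}) shows that the $P$-mean of $h_n$ is at most $1$.
  Lemma~\ref{lem:defensive} applies, and the product telescopes to
  \[
    Z_N=\frac1m\sum_ie^{-A_N(u_i)}\exp\sum_{n=1}^N\bigl(\epsilon t_n+t_n^2/2\bigr).
  \]
  Now (\ref{eq:finite}) follows from $Z_N\le2^{k+1}$.
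\end{proof}

\begin{remark}
  No such inequality holds with a fixed loss function in place of $w_n$.
  Take the class of all normalized loss functions on three consequences,
  the best, the worst, and $e$.
  In the terminology of the proof of Theorem~\ref{thm:converse},
  let the Predictor quote $e$ at $1/2$ a total of $M$ times.
  Let him then quote it $M$ times at $s'$,
  where $s':=0$ if Sceptic's values of $t-t'$ so far have a non-negative sum, and $s':=1$ otherwise.
  The loss function with $u(e)=s'$ has $A_{4M}(u)\le0$,
  yet every fixed loss function has total regret at least $M/2$.
  A similar obstacle appears in \cite{MTY}.
\end{remark}

\subsection*{Ordinal games}

For $\epsilon>0$, Proposition~\ref{prop:finite} allows us
to remove both the numerical losses and the mixtures from the definition of success.
Let $C$ be a finite partially ordered set with distinct best and worst elements,
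and suppose that all acts in the menus take values in $C$.
Sceptic must now pick an act from the menu.
He may do so at random, and Nature does not see his draw before announcing $\omega_n$.
Say that he \emph{dominates a Predictor ordinally} if, for all large $N$,
his first $N$ consequences can be matched one-to-one with the Predictor's
so that each of his is at least as good,
and the number of strictly better ones tends to infinity.

\begin{proposition}\label{prop:ordinal}
  Let $\epsilon\in(0,1]$ and let there be finitely many Predictors.
  Sceptic has a randomized strategy that keeps $\KKK_N\le2$
  and, against any deterministic strategies of the other players,
  ensures the following with probability one.
  Each Predictor either is dominated ordinally
  or satisfies $\limsup_nr_n(u)\le\epsilon$
  for some normalized loss function $u$ that weakly respects the order.
\end{proposition}

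\begin{proof}
  Let $u_1,\ldots,u_m$ be the indicators of the non-empty proper subsets of $C$
  that are closed under passing to worse consequences.
  Sceptic computes the moves of Proposition~\ref{prop:finite}.
  He picks $\gamma_n$ with probability $1-t_n$,
  and otherwise draws an act from the menu according to the mixture $\beta_n$.
  There are finitely many histories of each length, so measurability is automatic.
  Put $T_N:=\sum_{n\le N}t_n$.

  If $T_N$ is bounded, then $t_n\to0$ and each $A_N(u_i)$ converges.
  So $w_n$ converges to some $u\in U$, and $\limsup_nr_n(u)\le\epsilon$.

  Let $\hat A_N$ be the advantage computed from the acts actually drawn.
  Then $\hat A_N(u_i)-A_N(u_i)$ is a martingale
  whose $n$th increment has conditional variance at most $t_n$.
  Since $\sum_nt_n(1+T_n)^{-2}\le1$,
  martingale convergence and Kronecker's lemma show that it is $o(T_N)$
  almost surely on the event $T_N\to\infty$.
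  On this event, (\ref{eq:finite}) gives $\hat A_N(u_i)\to\infty$ for all $i$.
  Hall's marriage theorem provides the matching as soon as all $\hat A_N(u_i)$ are non-negative,
  and the number of strict improvements is at least $\hat A_N(u_1)$.
\end{proof}

\section{Learnable classes of loss functions}
\label{sec:proof}

This section proves Theorem~\ref{thm:main}.
Sceptic will treat his advantage as a holding, which he values by a concave function.
The function contains penalties for moving away from certain reference points,
and each time a reference point is updated he makes a definite profit.
If his total profit is finite, the holding converges,
and the gradient of the function at the limit is the required loss function.

Fix a Predictor and drop his index.
List the consequences that occur in his menus, without repetition and in order of appearance,
as $c_1,c_2,\ldots$.
Let $C_n$ be the finite set of those occurring in $\Gamma_1,\ldots,\Gamma_n$,
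and $C_\infty:=\bigcup_nC_n$.
For $n=1,2,\ldots,\infty$ put $\|v\|_n:=\sup_{c\in C_n}|v(c)|$.

\subsection*{A smooth minimum}

Learnability is used only in the following lemma.
It adapts the construction of experts in \cite{BPS} to the ordinal ranks of \cite{BHMHY}.

\begin{lemma}\label{lem:guess}
  If $U$ is learnable, there are rules $v_1,v_2,\ldots$,
  each assigning to $c_i$ a value $v_j(c_i)\in[0,1]$ that depends only on $c_1,\ldots,c_i$,
  such that on every play $\inf_j\|u-v_j\|_\infty=0$ for all $u\in U$.
\end{lemma}

\begin{proof}
  Fix an integer $q\ge1$ and put $\delta:=1/q$.
  By transfinite recursion, say that $V\subseteq U$ has rank at least $\alpha$
  if $V\ne\emptyset$ and for every $\alpha'<\alpha$ there is a pair $(c,s)$ such that both
  \[
    \{u\in V:u(c)\ge s+\delta\}
    \quad\text{and}\quad
    \{u\in V:u(c)\le s-\delta\}
  \]
  have rank at least $\alpha'$.
  This property is preserved when $V$ is enlarged or $\alpha$ is decreased.
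  If $U$ had it for all ordinals $\alpha$,
  one pair $(c,s)$ would serve for all $\alpha'$, because the pairs form a set.
  Repeating this in each of the two parts would produce a $\delta$-tree.
  Hence every non-empty $V\subseteq U$ has a largest such $\alpha$, its rank.

  Cover $[0,1]$ by $q$ closed intervals of length $\delta$, called cells.
  Put $V(c,I):=\{u\in V:u(c)\in I\}$,
  and call the cell $I$ \emph{heavy} for $(V,c)$
  if this set is non-empty and has the same rank as $V$.
  Two heavy cells are less than $2\delta$ apart,
  since otherwise $V$ would have a larger rank.
  Let $G(V,c)$ be the smallest point of a heavy cell, or $0$ if no cell is heavy.
  If $u\in V$ and $|u(c)-G(V,c)|\ge4\delta$, a cell containing $u(c)$ is not heavy.

  A rule is specified by $q$ and a finite list of indices, each with a cell.
  It starts with $V:=U$.
  At an unlisted index $i$ it outputs $G(V,c_i)$.
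  At an index $i$ listed with the cell $I$ it outputs the left end of $I$
  and replaces $V$ by $V(c_i,I)$.
  There are countably many rules.
  Given $u$, go through $i=1,2,\ldots$ and list $i$, with a cell containing $u(c_i)$,
  whenever $|u(c_i)-G(V,c_i)|\ge4\delta$.
  Then $u$ remains in $V$ and each listed index lowers the rank, so the list is finite.
  The resulting rule is everywhere within $4/q$ of $u$.
\end{proof}

For $n=1,2,\ldots,\infty$ and $u\in U$ define
\[
  R_n(u):=\frac12\sum_{j=1}^\infty2^{-j}\|u-v_j\|_n
  +\frac12\sum_{i:\,c_i\in C_n}2^{-i}u(c_i)^2\in[0,1].
\]
For finite $n$ this function is continuous and is known to Sceptic at step $n$.
As $n\to\infty$, it increases to $R_\infty$.
The latter is lower semicontinuous,
and is a strictly convex function of the restriction of $u$ to $C_\infty$.

Let $X_n$ be the space of affine functions $x(u)=a+\sum_{c\in C_n}a_cu(c)$ on $\bbbr^C$,
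which we call \emph{holdings}, and put $|x|:=\sum_c|a_c|$.
Minima, maxima, and inequalities between holdings always refer to their values on $U$.
Put $\osc x:=\max x-\min x$, so that $\osc x\le|x|$.
For $\epsilon>0$ and $x\in X_n$ let
\[
  \Phi_n^\epsilon(x):=\min_{u\in U}\bigl(x(u)+\epsilon R_n(u)\bigr).
\]
This is concave in $x$ and non-decreasing in $n$, and
\begin{equation}\label{eq:Phi}
  \min x\le\Phi_n^\epsilon(x)\le\min x+\epsilon,
  \qquad
  \min b\le\Phi_n^\epsilon(x+b)-\Phi_n^\epsilon(x)\le\max b.
\end{equation}

\begin{lemma}\label{lem:smooth}
  Let $\epsilon>0$, and let $y:U\to\bbbr$ be a uniform limit of elements of $\bigcup_nX_n$.
  There is $u^*\in U$ with the following property.
  For each $\eta>0$ there are $\kappa>0$ and $n_0$ such that
  \[
    \Phi_n^\epsilon(x+b)-\Phi_n^\epsilon(x)\ge b(u^*)-\eta|b|
  \]
  whenever $n\ge n_0$, $x,b\in X_n$, $\osc(x-y)\le\kappa$, and $|b|\le\kappa$.
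\end{lemma}

\begin{proof}
  Put $F_n:=y+\epsilon R_n$.
  The function $F_\infty$ attains its minimum on $U$ at some $u^*$,
  and by strict convexity all minimizers agree on $C_\infty$.
  We claim that for each $\eta>0$ there are $\kappa>0$ and $n_0$ such that,
  for $n\ge n_0$ and $u\in U$,
  \begin{equation}\label{eq:claim}
    F_n(u)\le F_n(u^*)+2\kappa
    \ \Longrightarrow\
    \|u-u^*\|_n\le\eta.
  \end{equation}
  Otherwise there are $n_l\to\infty$ and $u_l\in U$
  with $F_{n_l}(u_l)\le F_\infty(u^*)+1/l$ and $\|u_l-u^*\|_{n_l}>\eta$.
  Passing to a subsequence, we may assume that $u_l$ converges pointwise on $C_\infty$
  to some $\bar u\in U$,
  and that $\|u_l-v_j\|_{n_l}$ converges to some $\lambda_j$ for each $j$.
  Then $y(u_l)\to y(\bar u)$ and $\lambda_j\ge\|\bar u-v_j\|_\infty$.
  By dominated convergence,
  \[
    F_\infty(\bar u)
    +\frac\epsilon2\sum_j2^{-j}\bigl(\lambda_j-\|\bar u-v_j\|_\infty\bigr)
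    =\lim_lF_{n_l}(u_l)\le F_\infty(u^*).
  \]
  Hence $\bar u=u^*$ on $C_\infty$ and $\lambda_j=\|u^*-v_j\|_\infty$ for every $j$.
  By Lemma~\ref{lem:guess}, some $j$ has $\lambda_j<\eta/2$.
  The triangle inequality gives $\limsup_l\|u_l-u^*\|_{n_l}\le2\lambda_j<\eta$,
  a contradiction.

  Now let $n$, $x$, and $b$ be as in the statement, and let $u$ minimize $x+b+\epsilon R_n$.
  Since $\osc(x+b-y)\le2\kappa$, (\ref{eq:claim}) applies to $u$.
  Therefore
  \[
    \Phi_n^\epsilon(x+b)=x(u)+\epsilon R_n(u)+b(u)
    \ge\Phi_n^\epsilon(x)+b(u^*)-\eta|b|.
    \qedhere
  \]
\end{proof}

\subsection*{Sceptic's strategy}

Sceptic enters step $n$ with a holding $x_{n-1}$
and reference points $z_{1,n},z_{2,n},\ldots$, each equal to one of $x_0,\ldots,x_{n-1}$.
Initially $x_0=0$.
With $\epsilon_j:=2^{-j}$, he values $x\in X_n$ at
\begin{equation}\label{eq:Psi}
  \Psi_n(x):=\Phi_n^1(x)
  +\sum_{j=1}^\infty2^{-j}
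  \Bigl[\Phi_n^{\epsilon_j}(x-z_{j,n})+\Phi_n^{\epsilon_j}(z_{j,n}-x)\Bigr].
\end{equation}
By (\ref{eq:Phi}), the $j$th bracket lies between
$-\osc(x-z_{j,n})$ and $-\osc(x-z_{j,n})+2\epsilon_j$.
So the series converges, $\Psi_n$ is concave, $\Psi_1(0)\ge0$, and
\begin{equation}\label{eq:Psi-bounds}
  \Psi_n(x)\le\min x+2,
  \qquad
  |\Psi_n(x+b)-\Psi_n(x)|\le\max_{u\in U}|b(u)|+\osc b.
\end{equation}
Step $n$ has three parts.

\emph{Choosing the move.}
For $\gamma\in\co\Gamma_n$ and $\omega\in\Omega_n$,
let $b_n(\omega,\gamma)$ be the holding $u\mapsto u(\gamma_n(\omega))-u(\gamma(\omega))$.
It is affine in $\gamma$, takes values in $[-1,1]$ on $U$, and has $|b_n(\omega,\gamma)|\le2$.
Put
\begin{align*}
  \Delta_n(\omega,\gamma)&:=\Psi_n\bigl(x_{n-1}+b_n(\omega,\gamma)\bigr)-\Psi_n(x_{n-1})\in[-3,3],\\
  g_n(P)&:=-\ln\min_{\gamma\in\co\Gamma_n}\sum_\omega P(\omega)e^{-\Delta_n(\omega,\gamma)}\in[0,3].
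\end{align*}
Here $g_n\ge0$ because $\gamma=\gamma_n$ is allowed.
Let $B_n(P)$ be the set of minimizing $\gamma$.
Since $e^{-\Delta_n}$ is continuous and convex in $\gamma$,
$g_n$ is continuous and $B_n$ has a closed graph and non-empty convex values.
The function $h_n(\omega,P,\gamma):=e^{g_n(P)-\Delta_n(\omega,\gamma)}\le e^6$
has $P$-mean $1$ for $\gamma\in B_n(P)$.
Sceptic applies Lemma~\ref{lem:defensive} to all Predictors at once
and plays $\tilde\gamma_n:=\beta_n$.
This keeps $\KKK_N\le2$ and gives, for Predictor $k$,
\begin{equation}\label{eq:gain}
  \sum_{n=1}^N\Delta_n(\omega_n,\tilde\gamma_n)\ge\sum_{n=1}^Ng_n(P_n)-(k+1)\ln2.
\end{equation}

\emph{Discarding.}
Having seen $\omega_n$, he puts $x_n':=x_{n-1}+b_n(\omega_n,\tilde\gamma_n)$.
He chooses $x_n\in X_n$ with $x_n\le x_n'$, $\Psi_n(x_n)\ge\Psi_n(x_n')$, and
\begin{equation}\label{eq:discard}
  \Psi_n(x)\le\Psi_n(x_n)+1/n
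  \quad\text{for all $x\in X_n$ with $x\le x_n'$}.
\end{equation}
This is possible because, by (\ref{eq:Psi-bounds}), $\Psi_n$ is bounded above on these $x$.
By induction, $x_n\le A_n$.

\emph{Updating the reference points.}
For every $j$ with $\osc(x_n-z_{j,n})\ge3\epsilon_j$ he sets $z_{j,n+1}:=x_n$,
and he leaves the other reference points unchanged.
An update raises the $j$th bracket in (\ref{eq:Psi}), evaluated at $x_n$,
from at most $-\epsilon_j$ to at least $0$.
The remaining terms do not decrease when $R_n$ is replaced by $R_{n+1}$.
So
\[
  \Psi_{n+1}(x_n)\ge\Psi_n(x_n)+\rho_n,
\]
where $\rho_n$ is the sum of $4^{-j}$ over the $j$ updated at step $n$.

Together the three parts give
$\Psi_{n+1}(x_n)\ge\Psi_n(x_{n-1})+\Delta_n(\omega_n,\tilde\gamma_n)+\rho_n$.
Summing, and using (\ref{eq:Psi-bounds}), (\ref{eq:gain}), and $x_N\le A_N$, we obtain
\begin{equation}\label{eq:master}
  \min_{u\in U}A_N(u)\ge\sum_{n=1}^N\bigl(g_n(P_n)+\rho_n\bigr)-M_k,
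  \qquad M_k:=2+(k+1)\ln2.
\end{equation}
To get (\ref{eq:safety}), Sceptic does all these computations as described
but announces the mixture of $\tilde\gamma_n$ and $\gamma_n$
with weights $1/M_k$ and $1-1/M_k$.
This divides the advantage by $M_k$ and does not affect (\ref{eq:law}).

\subsection*{The limiting loss function}

It remains to prove (\ref{eq:law}).
The terms of the sum in (\ref{eq:master}) are non-negative,
so if the series diverges the Predictor is dominated.
Suppose it converges.
Then $g_n(P_n)\to0$, and each reference point is updated only finitely often.
Let $z_j$ be the final value of the $j$th one.
We have $\osc(x_n-z_j)<3\epsilon_j$ for all large $n$,
and hence $\osc(x_n-x_{n'})<6\epsilon_j$ for all large $n$ and $n'$.
Since $j$ is arbitrary, the $x_n$, after subtraction of suitable constants,
converge uniformly on $U$ to some $y$.
In particular, $\osc(x_n-y)\to0$.

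Let $u^*$, $u_j^+$, and $u_j^-$ be the elements of $U$ given by Lemma~\ref{lem:smooth}
when its pair $(\epsilon,y)$ is taken to be
$(1,y)$, $(\epsilon_j,y-z_j)$, and $(\epsilon_j,z_j-y)$, respectively.
Put
\[
  w:=u^*+\sum_{j=1}^\infty2^{-j}\bigl(u_j^+-u_j^-\bigr)\in\bbbr^C.
\]
For each $\eta>0$ there are $\kappa>0$ and $n_0$ such that
\begin{equation}\label{eq:gradient}
  \Psi_n(x+b)-\Psi_n(x)\ge b(w)-\eta|b|
\end{equation}
whenever $n\ge n_0$, $x\in\{x_{n-1},x_n\}$, $b\in X_n$, and $|b|\le\kappa$.
To see this, choose $J$ with $2^{1-J}\le\eta/2$.
For $j>J$ the $j$th bracket in (\ref{eq:Psi}) changes by at least $-|b|$,
while $b(u_j^+)-b(u_j^-)\le|b|$.
These brackets contribute an error of at most $\eta|b|/2$.
For large $n$ we have $z_{j,n}=z_j$ for all $j\le J$,
and Lemma~\ref{lem:smooth}, with $\eta/6$ in place of $\eta$,
applies to each of the remaining $2J+1$ terms.
Their weights sum to less than $3$, which proves (\ref{eq:gradient}).

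We next show that $w$ agrees on $C_\infty$ with an element of $U$.
Fix $i$ and a non-constant $b\in X_i$ with $b\le0$ on $U$.
Given $\eta$, multiply $b$ by a positive number so that $|b|\le\kappa$.
For large $n$, $x_n+b$ belongs to $X_n$ and does not exceed $x_n'$,
so (\ref{eq:discard}) and (\ref{eq:gradient}) give
$b(w)-\eta|b|\le1/n$.
Hence $b(w)\le\eta|b|$.
This inequality is unaffected by the rescaling and $\eta$ is arbitrary, so $b(w)\le0$.
The restriction of $U$ to $C_i$ is a compact convex subset of $\bbbr^{C_i}$,
and by the separation theorem it contains the restriction of $w$.
As this holds for every $i$ and $U$ is compact,
some $u\in U$ agrees with $w$ on $C_\infty$.

Finally we show that the Predictor is asymptotically Bayes for $u$.
Given $\eta\in(0,1)$, take $\kappa$ and $n_0$ from (\ref{eq:gradient})
and put $t:=\min(\kappa/2,\eta)$.
Let $\gamma_n^*\in\Gamma_n$ minimize $P_n$-expected $u$-loss, and let
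$d_n(\omega):=u(\gamma_n(\omega))-u(\gamma_n^*(\omega))\in[-1,1]$,
whose $P_n$-mean is $r_n(u)$.
The mixture $\gamma:=(1-t)\gamma_n+t\gamma_n^*$ has $|b_n(\omega,\gamma)|\le2t\le\kappa$.
For $n\ge n_0$, (\ref{eq:gradient}) therefore gives
\[
  \Delta_n(\omega,\gamma)\ge td_n(\omega)-2t\eta
  \quad\text{for all }\omega\in\Omega_n.
\]
By the definition of $g_n$ and (\ref{eq:hoeffding}),
\[
  g_n(P_n)\ge t\bigl(r_n(u)-2\eta-t/2\bigr).
\]
Since $g_n(P_n)\to0$, we get $\limsup_nr_n(u)\le3\eta$.
As $\eta$ is arbitrary, $r_n(u)\to0$, and Theorem~\ref{thm:main} is proved.
\qed

\end{document}
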